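# Lie groups and the finite-dimensional reduction of stochastic delayed systems with jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider statistics of a sliding window that obey a smooth $n$-dimensional differential equation driven by the entering and leaving values. We prove that, near a dense set of windows, such a statistic is a function of a time-ordered product in a Lie group of dimension at most $n$. The representation is global for complete analytic equations, and for $n=1$, where it gives the exponential moving average. We deduce the same structure for continuous finite-dimensional state variables of control systems with one delay, smooth autonomous coefficients, a finite Lévy measure and a nondegenerate Brownian part. For such systems with a pointwise delay, we describe all reductions under additive noise, list the reducible scalar equations with volatility of linear growth, and characterize the existence of an exact predictor when only the control in the drift is delayed. Two financial applications are given.

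**Key-words:** Stochastic delayed systems with jumps, Hamilton-Jacobi-Bellman equation, finite-dimensional reduction, moving average, Lie group, predictor.

*Mathematics Subject Classification (2020):* 93E20, 34K50, 93B15, 93B27, 91G10.

## 1 Introduction

This paper concerns the choice of state variables in stochastic control problems with delay. The state of such a problem is a segment of path, so its Hamilton-Jacobi-Bellman (HJB) equation is infinite dimensional. Most known explicit solutions rest on a device of Kolmanovskii and Maizenberg [14]. The past is replaced by the moving average $\int_{-\delta}^0e^{\rho s}X(t+s)ds$, whose derivative depends only on the average itself, on $X(t)$ and on $X(t-\delta)$. We refer to [10, 20] for applications. David [7] extended the device to jumps and to a delayed control, under the hypothesis that the value function depends on the path only through the present state and one moving average.

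Larssen and Risebro [16] asked when the HJB equation of a delayed system is finite dimensional. Their conditions, like those of Bauer and Rieder [3] and Theorem 3.3 of [7], concern a moving average chosen in advance. Federico and Tankov [11] gave sufficient conditions in terms of linear functionals with exponential-polynomial kernels. For deterministic systems, Diekmann, Gyllenberg and Metz [8] obtained necessary and sufficient conditions in the linear case and sufficient ones in the nonlinear case. These works leave open which nonlinear summaries of the past are possible, and whether they can succeed where moving averages fail.

Our aim is to answer these questions without choosing the summary in advance. Let $B$ be a Brownian motion of any finite dimension and $N$ an independent Poisson random measure with finite Lévy measure $\nu$. We denote the state by $X(t)\in\mathbb R^d$ and the control by $u(t)\in U$. We write $Z=(X,u)$ and $Z_t=\{Z(t+s);\ s\in[-\delta,0)\}$. The state equation is

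$$
\begin{cases}
dX(t)=b(Z(t),Y(t),Z(t-\delta))dt+\sigma(Z(t),Y(t),Z(t-\delta))dB(t)\\
\qquad\qquad+\int_{\mathbb R}\eta(Z(t^-),Y(t),Z((t-\delta)^-),k)N(dt,dk),\\
X(0)=x,\quad Z_0=w,
\end{cases}\tag{1.1}
$$

where

$$
Y(t)=\int_{-\delta}^0e^{-sA_0}\phi_0(Z(t+s))ds\in\mathbb R^{n_0}\tag{1.2}
$$

for a matrix $A_0$ and a function $\phi_0$. The delay is *pointwise* if $n_0=0$. The autonomous version of the model of [7] has this form, the compensator being included in $b$.

**Problem 1.1** *Find the functionals $W(t)=\Theta(X(t),Z_t)$ that obey a finite-dimensional stochastic equation. Find the systems for which this equation can be closed, so that problems with payoffs in $(W,u)$ have a finite-dimensional HJB equation.*

We first study the property of the moving average on which the method depends:

$$
\frac{d}{dt}\Phi(z_t)=F_{z(t),z(t-\delta)}(\Phi(z_t)),\qquad \Phi(z_t)\in\mathbb R^n.\tag{1.3}
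$$

Let $G$ be a Lie group, $D$ a derivation of its Lie algebra $\mathfrak g$, and $a$ a $\mathfrak g$-valued function. The time-ordered product $\Pi$ of the $a(z(s))$ over the window, discounted by $D$, satisfies (1.3) on $G$ with

$$
F^G_{z,\bar z}(g)=\mathcal X(g)+a(z)\,g-g\,e^{\delta D}a(\bar z).\tag{1.4}
$$

Here $\mathcal X$ is the vector field induced by $D$. Moving averages are the abelian case. Our main result, Theorem 3.1, is the converse: every solution of (1.3) with smooth fields comes locally from such a product, with $\dim G\le n$. This holds globally for complete analytic fields. If $G$ is not abelian, no finite family of moving averages can replace $\Phi$ (Proposition 3.3). Theorem 4.1 transfers the result to the functionals of Problem 1.1, which need only be continuous, when the coefficients are smooth and the Brownian part is nondegenerate for one control value.

As a second group of results, we solve the closure problem for pointwise delays in three cases. Under additive noise the group must be abelian, and the reductions are explicit (Theorem 4.4). A truly delayed scalar equation, once its volatility is normalized, has a nonconstant reduction if and only if its noise coefficients depend on the control alone and its drift is of one of the types

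$$
\begin{aligned}
&\text{(I)}&& b=\alpha x+\beta\bar x+c_0(u)+c_1(\bar u),\\
&\text{(II)}&& b=\mu x+c(u)-\phi(x,u)+e^{\mu\delta}\phi(\bar x,\bar u),
\end{aligned}\tag{1.5}
$$

where bars denote delayed values (Theorem 4.5). When only the control in the drift is delayed, an exact predictor exists if and only if the control acts through symmetries of the noise (Theorem 4.6).

Several sufficient conditions here are known in some form. Products in a group are a standard tool for sliding windows, see Maslen and Rockmore [17] and, for signatures, [9]. Type (I) is handled by characteristic roots and Artstein's transformation [2]. Type (II) contains the equation of Cooke and Yorke [6]. Deterministic predictors are treated in [15]. The contribution of this paper is the necessity. Lie algebras have been used to test finite dimensionality in filtering [5] and for interest rates [4], and Jouan [13] passes from a finite-dimensional Lie algebra to a system on a group. Here the finite dimension of the Lie algebra is not assumed: it is forced by the finite length of the window.

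We treat one delay only. We also do not classify individual payoffs whose value function happens to depend on functionals that obey no finite-dimensional equation.

Section 2 contains the definitions and a preliminary lemma. Section 3 proves the structure theorem, and Section 4 applies it to (1.1). In Section 5 we show that a delayed price model of the kind used in [7] has no reduction. We also solve a consumption and portfolio problem whose memory is the affine group.

## 2 Notation and preliminary results

Let $E$ be a set of *letters* and fix $o\in E$. The *word* $p=z_1^{t_1}\cdots z_r^{t_r}$ is the right-continuous step function equal to $z_1$ during a time $t_1\ge0$, then to $z_2$ during a time $t_2$, and so on. Its length is $|p|=\sum t_j$, and $pq$ denotes $p$ followed by $q$. A *window* is a word of length $\delta$, placed on $[-\delta,0)$.

When the letters and the length are fixed, the durations range over a simplex. A *path* of windows is a finite succession of $C^1$ curves in such simplices. Any two windows lie in a common simplex. Every window is a limit, within a simplex, of windows that begin with a prescribed letter.

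Smooth means $C^\infty$. The bracket of vector fields is $[P,Q]=dQ\,P-dP\,Q$, and $\exp(tP)$ is the flow of $P$.

**Definition 2.1** *A map $\Phi$ from windows to $\mathbb R^n$ is a* recursive statistic *if there are smooth vector fields $F_{z,\bar z}$, each defined on an open set containing the range of $\Phi$, such that (1.3) holds in integral form for every step function $z(\cdot)$.*

No regularity in the letters is required.

Let $G$ be a connected, simply connected Lie group, $D$ a derivation of $\mathfrak g$ and $a:E\to\mathfrak g$. Let $\theta_t$ be the automorphism of $G$ with differential $e^{tD}$, and let $\mathcal X(g)=\frac{d}{dt}\theta_t(g)|_{t=0}$. In the group $G\rtimes\mathbb R$, with law $(g,t)(g',t')=(g\theta_t(g'),t+t')$, we define the *moving product* $\Pi$ by

$$
(\Pi(p),|p|)=\exp\big(t_r(a(z_r),1)\big)\cdots\exp\big(t_1(a(z_1),1)\big).\tag{2.1}
$$

Then $\Pi(pq)=\Pi(q)\theta_{|q|}(\Pi(p))$. Differentiating this identity at both ends of the window gives (1.3) with the fields (1.4). If $G$ is abelian, then $G=\mathfrak g$ and $\Pi(w)=\int_{-\delta}^0e^{-sD}a(w(s))ds$. We call the triple $(G,D,a)$ *minimal* if $a(o)=0$ and the vectors $D^ja(z)$ generate $\mathfrak g$.

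Put $M_q=\mathrm{Ad}(\Pi(q))e^{|q|D}$. Then $M_{pq}=M_qM_p$ and $M_{z^t}=e^{t(D+\mathrm{ad}\,a(z))}$. Let $s_j=t_1+\dots+t_j$ and $q_j=z_{j+1}^{t_{j+1}}\cdots z_r^{t_r}$. For a tangent vector $\dot p$ to a simplex, (2.1) gives

$$
\omega(\dot p):=d\Pi(\dot p)\,\Pi(p)^{-1}=\sum_{j<r}\dot s_j\,M_{q_j}\big(a(z_j)-a(z_{j+1})\big).\tag{2.2}
$$

A word, written with positive durations, is *regular* if the image $\mathcal V(p)$ of $\omega$ equals $\mathfrak g$. This means that $\Pi$ is a submersion at $p$. The next lemma is a form of the strong accessibility theorem of [24].

**Lemma 2.2 Regular windows.** *For a minimal triple there are regular words of every length $\ell>0$. Every window is a limit, within a simplex, of regular windows.*

*Proof.* Choose $p$ with $|p|<\ell$ such that $\dim\mathcal V(p)$ is maximal. Since $\mathcal V(pq)\supset M_q\mathcal V(p)$, equality holds whenever $|pq|<\ell$. The space $\mathcal V(pqz^to^t)$ contains $M_{o^t}a(z)$. Letting $t$ tend to $0$, we get $M_q^{-1}a(z)\in\mathcal V(p)$ for all short $q$.

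Differentiating in the durations of $q$, we see that $\mathcal V(p)$ contains all the vectors
$$(D+\mathrm{ad}\,a(z_1))\cdots(D+\mathrm{ad}\,a(z_r))a(z),\qquad r\ge0.$$
As $a(o)=0$, their span is invariant under $D$ and each $\mathrm{ad}\,a(z)$, hence under each $\mathrm{ad}\,D^ja(z)$. It is therefore $\mathfrak g$, and $p\,o^{\ell-|p|}$ is regular.

Finally, (2.2) is analytic in the durations. So regular windows are dense in any simplex having a face that contains one. $\square$

For system (1.1), $U$ is a closed connected subset of a Euclidean space and $E=\mathbb R^d\times U$. We write $z=(x,u)$ and $\bar z=(\bar x,\bar u)$. Controls are adapted and càdlàg. Let $\mathcal D$ be the set of càdlàg maps $[-\delta,0)\to E$ with a limit at $0$. The initial datum $(x,w)\in\mathbb R^d\times\mathcal D$ is arbitrary. A functional is *continuous* if it is sequentially continuous when $x$ converges and $w$ converges boundedly almost everywhere. We make the following assumptions.

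**(A.1)** The functions $b,\sigma,\eta,\phi_0$ are smooth, and (1.1) has a unique global solution for every initial datum and control.

**(A.2)** There are $u_0\in U$ and $\bar z_0\in E$ such that $\sigma_0(x,y):=\sigma(x,u_0,y,\bar z_0)$ has rank $d$ for all $(x,y)$.

We take $o=(0,u_0)$.

**Definition 2.3** *A continuous map $\Theta:\mathbb R^d\times\mathcal D\to\mathbb R^n$ is a* recursive functional *if, for all initial data and controls, $W(t)=\Theta(X(t),Z_t)$ solves*

$$
dW(t)=\hat b\,dt+\hat\sigma\,dB(t)+\int_{\mathbb R}\hat\eta\,N(dt,dk),\tag{2.3}
$$

*where $\hat b,\hat\sigma$ are fixed smooth functions of $(W(t),Z(t),Y(t),Z(t-\delta))$, and $\hat\eta$ is a fixed smooth function of their left limits and of $k$. It is a* reduction *if these functions depend only on $W$, $u$ and $k$.*

Some global statements use the following condition.

**(L)** The functions $\hat b$, $\hat\sigma$ and $\partial_x\hat\sigma$ are Lipschitz in $W$, locally uniformly in the other variables.

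We use three classical results.

- *Support theorem* [22]. In a Stratonovich equation with smooth coefficients, replace $\circ\,dB$ by $h(t)dt$ with $h$ continuous. If the resulting solution exists on a compact interval, the diffusion stays in any given uniform neighbourhood of it with positive probability. Unbounded coefficients are handled by a cut-off.
- *Orbit theorem* [19, 23]. An orbit of a family of analytic vector fields is a connected immersed analytic submanifold. Its tangent spaces are spanned by the Lie algebra generated by the family.
- *Palais' theorem* [21, Chapter IV]. If complete vector fields generate a finite-dimensional Lie algebra, then all its elements are complete, and each subalgebra integrates to an action of the corresponding simply connected group.

## 3 Recursive statistics and structure theorem

In this section $E$ is an arbitrary set. We attach a Lie group to each recursive statistic and then draw two consequences.

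**Theorem 3.1 Structure theorem.** *Let $\Phi$ be a recursive statistic with range $\Sigma\subset\mathbb R^n$. There is a minimal triple $(G,D,a)$ with $\dim G\le n$ and the following properties.*

*(i) There are smooth vector fields $P_\xi$ near $\Sigma$, linear in $\xi\in\mathfrak g$, such that $\xi\mapsto P_\xi(m)$ is injective for every $m\in\Sigma$ and, on every simplex,*

$$
d\Phi(\dot w)=P_{\omega(\dot w)}(\Phi(w)).\tag{3.1}
$$

*In particular, $\Phi$ is constant along a path of windows if and only if $\Pi$ is.*

*(ii) For each regular window $w_*$ there are a neighbourhood $O$ of $\Pi(w_*)$ and an embedding $\Psi_0:O\to\mathbb R^n$ that maps $F^G_{z,\bar z}$ to $F_{z,\bar z}$. We have $\Phi(w)=\Psi_0(\Pi(w))$ for every $w$ joined to $w_*$ by a path along which $\Pi$ stays in $O$.*

*(iii) Suppose that $G$ is abelian and that the fields $F_{z,\bar z}$ are defined on $\mathbb R^n$ and grow at most linearly. Then $\Phi=\Psi_0\circ\Pi$ on all windows, with $\Psi_0$ smooth near the union $\mathcal R$ of the segments $[0,\Pi(w)]$.*

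*(iv) Suppose that the fields are analytic and complete on $\mathbb R^n$. Then $\Phi=\Psi_0\circ\Pi$ on all windows, where $\Psi_0:G\to\mathbb R^n$ is an immersion whose fibres are the cosets of a discrete subgroup.*

We say that an identity holds *near $w_*$* if it holds for the windows described in (ii).

*Proof.* Put $m_0=\Phi(o^\delta)$ and $F_z=F_{z,o}$. Then $F_o(m_0)=0$. Sliding from $o^\delta$ to $w=z_1^{t_1}\cdots z_r^{t_r}$ gives

$$
\Phi(w)=\exp(t_rF_{z_r})\circ\cdots\circ\exp(t_1F_{z_1})(m_0).\tag{3.2}
$$

So $\Phi$ is smooth on each closed simplex. We identify vector fields that agree near $\Sigma$. Let $\mathfrak l$ be the Lie algebra generated by the $F_z$. Let $\mathfrak p$ be the ideal generated by the $F_z-F_o$. It is the smallest vector space that contains these differences and is stable under bracket with each $F_z$.

*Step 1: an element of $\mathfrak p$ that vanishes at one point of $\Sigma$ vanishes on $\Sigma$.* For a word $p=z_1^{t_1}\cdots z_r^{t_r}$, set
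$$R_p=\exp(t_rF_{o,z_r})\circ\cdots\circ\exp(t_1F_{o,z_1}).$$
This local diffeomorphism erases $p$. Indeed, if $|pq|=\delta$, then (1.3) gives $R_p(\Phi(pq))=\Phi(q\,o^{|p|})$.

Fix $p$ with $|p|<\delta$, put $p'=o^{|p|}$, and consider the set
$$\mathcal S=\big\{(t,\Phi(o^tpq),\Phi(o^tp'q)):\ t>0,\ |q|=\delta-|p|-t\big\}.$$
Let $\mathcal I$ be the space of smooth functions of $(t,m,m')$ that are defined near $\mathcal S$ and vanish on $\mathcal S$. The field $(-1,F_z(m),F_z(m'))$ has the integral curves
$$s\mapsto\big(t-s,\ \Phi(o^{t-s}pqz^s),\ \Phi(o^{t-s}p'qz^s)\big),$$
which stay in $\mathcal S$ for $0\le s<t$. As a derivation, it therefore maps $\mathcal I$ into itself. So do the differences and commutators of these fields. Hence $(0,P(m),P(m'))$ maps $\mathcal I$ into itself for every $P\in\mathfrak p$.

By the erasing property, the components of $R_{o^tp}(m)-R_{o^tp'}(m')$ belong to $\mathcal I$. We apply $(0,P,P)$ to them and evaluate at the point where $q$ is empty. With $w=o^tp$, we obtain

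$$
dR_w(\Phi(w))\,P(\Phi(w))=dR_{o^\delta}(m_0)\,P(m_0).\tag{3.3}
$$

This holds for every window beginning with $o$, hence for every window by continuity on simplices. Both Jacobian matrices are invertible, which proves the claim.

*Step 2: the triple.* Let $\mathfrak n=\{P\in\mathfrak p:\ P|_\Sigma=0\}$. By Step 1, $\mathfrak n$ is the kernel of evaluation at any point of $\Sigma$. Thus $\mathfrak g=\mathfrak p/\mathfrak n$ has dimension at most $n$.

The integral curve of $F_z$ from $m_0$ stays in $\Sigma$ for a positive time. So for $P\in\mathfrak n$ we have $[P,F_z](m_0)=0$, that is, $[P,F_z]\in\mathfrak n$. Hence $\mathfrak n$ is an ideal of $\mathfrak l$.

We give $\mathfrak g$ the opposite of the quotient bracket. Let $D$ be the derivation induced by $P\mapsto[P,F_o]$, and let $a(z)$ be the class of $F_z-F_o$. This defines a minimal triple. Choose representatives $P_\xi$ linearly in $\xi\in\mathfrak g$. On $\Sigma$ we then have
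$$F_z-F_o=P_{a(z)},\qquad [P_\xi,F_z]=P_{(D+\mathrm{ad}\,a(z))\xi}.$$

*Step 3: proof of (i).* Let $m(s)\in\Sigma$, $0\le s\le\delta$, be the trajectory in (3.2), and let $z(s)$ be the letter used at time $s$. Then $\partial\Phi/\partial s_j=v(\delta)$, where
$$\dot v=dF_{z(s)}(m(s))\,v,\qquad v(s_j)=(F_{z_j}-F_{z_{j+1}})(m(s_j)).$$
Let $\xi(s)$ solve $\dot\xi=(D+\mathrm{ad}\,a(z(s)))\xi$ with $\xi(s_j)=a(z_j)-a(z_{j+1})$. Then
$$\frac{d}{ds}P_{\xi(s)}(m(s))=[P_\xi,F_z]+dP_\xi\,F_z=dF_z\,P_\xi .$$
Therefore $v(s)=P_{\xi(s)}(m(s))$. Since $\xi(\delta)=M_{q_j}\xi(s_j)$, comparison with (2.2) gives (3.1).

*Step 4: proof of (ii).* Let $\varsigma$ be a smooth local section of $\Pi$ through $w_*$, defined on $O$, and put $\Psi_0=\Phi\circ\varsigma$. By (3.1),

$$
d\Psi_0(\xi g)=P_\xi(\Psi_0(g)).\tag{3.4}
$$

So $\Psi_0$ is an embedding if $O$ is small. Along a path $w^\lambda$ as in (ii), both $\Phi(w^\lambda)$ and $\Psi_0(\Pi(w^\lambda))$ solve $\dot m=P_{\omega(\dot w^\lambda)}(m)$ from the same point. They are therefore equal.

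Next apply (3.1) to the sliding path $t\mapsto\bar z^{\tau-t}qz^t$. With $g=\Pi(w)$ and $\xi=F^G_{z,\bar z}(g)g^{-1}$, it gives $F_{z,\bar z}(\Phi(w))=P_\xi(\Phi(w))$ for windows beginning with $\bar z$. By continuity this holds for all windows. Together with (3.4), it shows that $\Psi_0$ maps $F^G_{z,\bar z}$ to $F_{z,\bar z}$.

*Step 5: proof of (iii).* Fix $w$ and cut $[-\delta,0)$ into $J$ equal cells. Let $w^{\lambda,J}$ equal $w$ on the first fraction $\lambda$ of each cell and $o$ on the rest. This is a path from $o^\delta$ to $w$. The derivative $\partial_\lambda\Pi(w^{\lambda,J})$ is a Riemann sum for $\Pi(w)$, and it converges to $\Pi(w)$ uniformly in $\lambda$.

Only finitely many letters occur, so the curves $\lambda\mapsto\Phi(w^{\lambda,J})$ are uniformly bounded, by (3.2) and Gronwall's lemma. By (3.1) they converge to the integral curve of $P_{\Pi(w)}$ from $m_0$. Thus (iii) holds with $\Psi_0(\xi)=\exp(P_\xi)(m_0)$.

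We note for later use that $\Pi(w^{\lambda,J})\to\lambda\Pi(w)$. By Lemma 2.2, the open set $\Omega$ of values of $\Pi$ at regular windows is therefore dense in $\mathcal R$. On $\Omega$, the map $\Psi_0$ agrees with the local maps of (ii).

*Step 6: proof of (iv).* Let $\mathcal O\supset\Sigma$ be the orbit of $m_0$ under the $F_z$. Since $\mathfrak l=\mathbb RF_o+\mathfrak p$ and $F_o(m_0)=0$, the orbit theorem gives $\dim\mathcal O=\dim\mathfrak g$. By (3.2) and (ii), $\Sigma$ contains a nonempty open subset of $\mathcal O$. By analyticity, $\mathfrak n$ vanishes on $\mathcal O$.

The restriction of $\mathfrak l$ to $\mathcal O$ is thus finite dimensional. By Palais' theorem, the $P_\xi$ generate a left action of $G$ on $\mathcal O$. The stabilizer of $m_0$ is discrete by (i). The map $\Psi_0(g)=g\cdot m_0$ satisfies (3.4) on $G$. The argument of Step 4, applied to paths from $o^\delta$, completes the proof. $\square$

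In dimension one, the statistic of [14] is the only possibility, up to functions applied before and after averaging.

**Corollary 3.2** *Every nonconstant real-valued recursive statistic has the form*
$$\Phi(w)=\psi\Big(\int_{-\delta}^0e^{\rho s}\phi(w(s))ds\Big),$$
*with $\rho\in\mathbb R$, $\phi:E\to\mathbb R$ and $\psi$ smooth and strictly monotone.*

*Proof.* By (i), $\mathfrak g=\mathbb R$ and $P_1$ has no zero on the interval $\Sigma$. Integrating (3.1) along a path from $o^\delta$ gives $\int_{m_0}^{\Phi(w)}dm/P_1(m)=\Pi(w)$. $\square$

The next result shows that nonabelian groups give statistics of a different nature.

**Proposition 3.3** *If the group of Theorem 3.1 is not abelian, then $\Phi$ is not a function, however irregular, of finitely many integrals $\int_{-\delta}^0\varphi_i(s,w(s))ds$ with each $\varphi_i(\cdot,z)$ integrable.*

*Proof.* Suppose that $r-1$ integrals suffice, and put $\ell=\delta/2r$. By Lemma 2.2 there is a curve $p(\tau)$ of words of length $\ell$ such that $\xi=\omega(\dot p(0))$ is not central. Consider the windows $p(\tau_1)q_1\cdots p(\tau_r)q_r$, where the $q_j$ are arbitrary words of length $\ell$.

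Assume that a direction $\dot\tau\ne0$ at $\tau=0$ annihilates $\Phi$ for all $q_1,\dots,q_r$. By (3.1),
$$\sum_j\dot\tau_j\,M_{q_jp(0)\cdots p(0)q_r}\,\xi=0 .$$
Let $j$ be the first index with $\dot\tau_j\neq0$. Only the $j$-th term depends on $q_j$, so $\mathrm{Ad}(\Pi(q_j))e^{\ell D}\xi$ does not depend on $q_j$. Since $\Pi(q_j)$ covers an open set, $\xi$ is central, which is excluded.

Hence the values of $\Phi$ for finitely many choices of $(q_1,\dots,q_r)$ form an immersion in $\tau$, and they determine $\tau$ near $0$. But they depend on $\tau$ only through the $r-1$ integrals taken over the blocks $p(\tau_j)$. This gives a continuous injection of an open subset of $\mathbb R^r$ into $\mathbb R^{r-1}$, which is impossible. $\square$

## 4 Necessary and sufficient conditions for reduction

We now return to system (1.1) and assume (A.1) and (A.2) throughout. We write $Y(w)$ for the value of (1.2) on $w$.

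**Theorem 4.1 Finite-dimensional state variables.** *Let $\Theta$ be a recursive functional with values in $\mathbb R^n$. There is a minimal triple, with $\dim G\le n+n_0$ and $a$ smooth, such that near each regular window*
$$(\Theta(x,w),Y(w))=\Psi(x,\Pi(w))\quad\text{for all }x\in\mathbb R^d.$$
*The map $\Psi$ is smooth on $\mathbb R^d\times O$ and is an immersion in its second argument. If the coefficients of (1.1) and (2.3) are analytic and (L) holds, one can take $O=G$, and the identity holds on all of $\mathbb R^d\times\mathcal D$.*

*Proof.* Put $S=(W,Y)$ and $\tilde\Theta(x,w)=(\Theta(x,w),Y(w))$.

*Step 1: removing the noise.* Let $w\in\mathcal D$ equal $\bar z$ on $[-\delta,-\delta+\tau)$, and use a constant control $u$. The event that no jump occurs before $\tau$ has positive probability and is independent of $B$. On this event, $(X,S)$ solves an autonomous Stratonovich equation with smooth coefficients. Its controlled version is

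$$
\dot x=b^\circ+\sigma h,\qquad \dot S=\tilde b+\tilde\sigma h,\tag{4.1}
$$

where $b^\circ$ and $\hat b^\circ$ are the Stratonovich drifts of $X$ and $W$, and
$$\tilde b=\big(\hat b^\circ,\ A_0y+\phi_0(z)-e^{\delta A_0}\phi_0(\bar z)\big),\qquad\tilde\sigma=(\hat\sigma,0).$$
By the support theorem and the continuity of $\Theta$, the solution of (4.1) from $(x,\tilde\Theta(x,w))$ satisfies

$$
S(t)=\tilde\Theta(x(t),z_t),\qquad t\le\tau.\tag{4.2}
$$

Here $z(\cdot)$ is $w$ followed by $(x(\cdot),u)$. Identity (4.2) also shows that $S$ cannot explode while $x$ stays bounded.

*Step 2: dependence on $x$.* Take $u=u_0$ and $\bar z=\bar z_0$. Put $\sigma_0^+=\sigma_0^\top(\sigma_0\sigma_0^\top)^{-1}$ and $\Gamma(x,S)=\tilde\sigma\,\sigma_0^+$. Starting from $(0,w)$, the choice $h=\sigma_0^+(x/\varepsilon-b^\circ)$ moves the state linearly to $x$ in time $\varepsilon$. We set $\lambda=t/\varepsilon$ and let $\varepsilon$ tend to $0$.

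By (4.2), $S$ converges uniformly to the curve $\lambda\mapsto\tilde\Theta(\lambda x,w)$. This curve therefore solves $dS/d\lambda=\Gamma(\lambda x,S)x$. By continuity, the same is true for every $w\in\mathcal D$. Let $\Lambda(x,\cdot)$ be the time-one map of this equation and put $\Phi=\tilde\Theta(0,\cdot)$. Then

$$
\tilde\Theta(x,w)=\Lambda(x,\Phi(w)).\tag{4.3}
$$

The map $\Lambda$ is smooth near $\mathbb R^d\times\Phi(\mathcal D)$. Each $\Lambda(x,\cdot)$ is a diffeomorphism onto its image and leaves the component $y$ unchanged.

*Step 3: $\Phi$ is recursive.* Define

$$
F_{z,\bar z}(m)=(\partial_m\Lambda(x,m))^{-1}\big[\tilde b(\Lambda(x,m),z,\bar z)-\partial_x\Lambda(x,m)\,b^\circ(z,y,\bar z)\big].\tag{4.4}
$$

By (4.2) and (4.3), equation (1.3) holds along the solutions of (4.1) with $h=0$.

To obtain (1.3) for a constant entering letter $(x,u)$, cut $[0,\tau]$ into $J$ equal intervals. At the start of each, restart the system from the state $x$ and the current path segment. The drift $b^\circ$ is bounded as long as $|x(t)-x|\le1$. So the resulting signals exist for large $J$ and converge uniformly to $(x,u)$. The integral form of (1.3) passes to the limit. Hence $\Phi$ is a recursive statistic. By uniform approximation, (1.3) then holds for all càdlàg signals.

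*Step 4: conclusion.* Apply Theorem 3.1 and put $\Psi(x,g)=\Lambda(x,\Psi_0(g))$. The function $a$ is smooth because $P_{a(z)}(m_0)=F_{z,o}(m_0)$. In particular, $\Pi$ extends continuously to $\mathcal D$.

Under (L), each $\Lambda(x,\cdot)$ is a diffeomorphism of $\mathbb R^{n+n_0}$. It maps $F_{z,\bar z}$ to a field whose $y$-component is affine in $y$. By Gronwall's lemma, the $W$-component of this field grows at most linearly in $W$, locally uniformly in $y$. So $F_{z,\bar z}$ is complete. It is analytic if the coefficients are, and Theorem 3.1 (iv) then applies. We also note that if $n_0=0$, condition (L) bounds $(\partial_m\Lambda)^{-1}$, so that $F_{z,\bar z}$ grows at most linearly. $\square$

In the global case of the theorem, any candidate value function of the form $v(t,\Theta(x,w))$ is thus a function $v(t,x,g)$ of $g=\Pi(w)$. For a running payoff $f$, Itô's formula leads to the HJB equation
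$$\partial_tv+\sup_{u\in U}\Big\{b\cdot\partial_xv+\tfrac12\mathrm{tr}(\sigma\sigma^\top\partial_x^2v)+\int_{\mathbb R}\big(v(t,x+\eta,g)-v\big)\nu(dk)+F^G_{z,\bar z}v+f\Big\}=0,$$
required for every $\bar z$. Equation (3.1) of [7] is the case $G=\mathbb R$.

We next relate Definition 2.3 to value functions. Consider a closed equation (2.3) with smooth coefficients and global solutions. Let $\hat V(W(0))$ be the supremum of
$$\mathbb E\Big[\int_0^Tf(t,W(t),u(t))dt+f_1(W(T))\Big].$$
Let $V(x,w)$ be the same supremum for system (1.1), with $W(t)$ replaced by $\Theta(X(t),Z_t)$. If $\Theta$ is a reduction with these coefficients, pathwise uniqueness gives $V=\hat V\circ\Theta$. In the other direction we have the following result.

**Proposition 4.2 Value functions.** *Let $\Theta$ be continuous. Give both problems an additional control $h$, which replaces $dB$ by $dB+h\,dt$. Suppose that $V=\hat V\circ\Theta$ for all $T$, all bounded continuous $f_1$ and all upper semicontinuous $f(t,u,h)\in[-\infty,0]$. Then the conclusions of Theorem 4.1 hold.*

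*Proof.* Fix $u_*\in U$ and a continuous function $h_*$. Let $f=0$ when $(u,h)=(u_*,h_*(t))$, and $f=-\infty$ otherwise. By the Cameron-Martin formula, the processes with control $(u_*,0)$ satisfy
$$\mathbb E\Big[\big(f_1(\Theta(X(T),Z_T))-f_1(W(T))\big)\,e^{\int_0^Th_*\cdot dB}\Big]=0 .$$
These exponentials are total among the square-integrable functionals of $B$ on $[0,T]$. So $\Theta(X(T),Z_T)$ and $W(T)$ have the same conditional law given $B$.

If $e^{-T\nu(\mathbb R)}>1/2$, each of these laws has an atom of mass greater than $1/2$, located at the value obtained without jumps. The two values therefore agree almost surely. This gives (4.2) for small $\tau$, which is all that the proof of Theorem 4.1 uses. $\square$

For the rest of this section the delay is pointwise, that is, $n_0=0$. We denote the columns of $\sigma$ by $\sigma_i$. On $\mathbb R^d\times G$ we set
$$\mathcal F_{u,\bar z}=b^\circ(x,u,\bar z)\cdot\partial_x+F^G_{(x,u),\bar z}.$$

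**Lemma 4.3** *Let $\Theta$ be a reduction. Then $\Psi$ maps $\mathcal F_{u,\bar z}$ to $\hat b^\circ(\cdot,u)$ and $\sigma_i(x,u,\bar z)\cdot\partial_x$ to $\hat\sigma_i(\cdot,u)$. Moreover, for $k\in\operatorname{supp}\nu$,*

$$
\Psi(x+\eta(z,\bar z,k),g)=\Psi(x,g)+\hat\eta(\Psi(x,g),u,k).\tag{4.5}
$$

*Proof.* The first claim follows from (4.4) and Theorem 3.1 (ii). For the others, it suffices by continuity to prove the corresponding identities for $\Theta(\cdot,w)$ when $w$ begins with $\bar z$.

Differentiate $S(t)=\Lambda(x(t),\Phi(z_t))$ at $t=0$ along (4.1), using (1.3). The terms in $h$ give $\hat\sigma=\partial_x\Lambda\,\sigma$.

Finally, with positive probability the first jump occurs arbitrarily early, from a state arbitrarily near $x$, with a mark arbitrarily near $k$. Equating the jumps of both sides of (2.3) and passing to the limit gives (4.5). $\square$

We now use an argument from the theory of disturbance decoupling [12]. Call a vector field on $\mathbb R^d\times O$ *projectable* if $\Psi$ maps it to a smooth vector field on $\mathbb R^n$. The projectable fields form a Lie algebra, and those mapped to zero form an ideal $\mathfrak i$. We write $\xi^L(g)=g\xi$. Since $\Psi(x,\cdot)$ is an immersion, $\xi^L\in\mathfrak i$ only if $\xi=0$. By Lemma 4.3,

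$$
\mathcal F_{u_0,o}-\mathcal F_{u_0,\bar z}=\xi_{\bar z}^L-\beta_{\bar z}(x)\cdot\partial_x\in\mathfrak i,\tag{4.6}
$$

where $\xi_{\bar z}=e^{\delta D}a(\bar z)$ and $\beta_{\bar z}(x)=b^\circ(x,u_0,\bar z)-b^\circ(x,u_0,o)$.

Consider finite-dimensional spaces $H_0\subset H$, linear maps $C:\mathbb R^d\to H$ and $A:H\to H$ with $AH_0\subset H_0$, and a smooth map $a:E\to H_0$. We call these data *compatible* if the functions

$$
c:=Cb(z,\bar z)-ACx+a(z)-e^{\delta A}a(\bar z),\qquad C\sigma,\qquad C\eta(\cdot,k)\quad(k\in\operatorname{supp}\nu)\tag{4.7}
$$

do not depend on $\bar z$ and are invariant under translations of $x$ by $C^{-1}H_0$. We then set
$$L(x,w)=Cx+\int_{-\delta}^0e^{-sA}a(w(s))ds.$$

**Theorem 4.4 Additive noise.** *Let the delay be pointwise and suppose that $\sigma_0$ does not depend on $x$.*

*(i) For all compatible data, $L$ is a reduction.*

*(ii) The group of every reduction $\Theta$ is abelian. Near each regular window, $\Theta=\psi\circ L$ for some compatible data and some immersion $\psi$. Under (L), this identity holds on all of $\mathbb R^d\times\mathcal D$.*

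*Proof.* (i) We have $dL=(AL+c)dt+C\sigma\,dB+\int C\eta\,N(dt,dk)$. Since $L-Cx\in H_0$, the vector $L$ determines $x$ modulo $C^{-1}H_0$, and does so linearly. The coefficients are therefore smooth functions of $(L,u,k)$.

(ii) By Lemma 4.3, the derivative in a direction $v\in\mathbb R^d$ satisfies $\partial_v\Psi=\Gamma_v(\Psi)$, where $\Gamma_v=\hat\sigma(\cdot,u_0)\sigma_0^+v$. So $\partial_v$ is projectable.

The field $\zeta=\xi^L_{\bar z}-\beta_{\bar z}(0)\cdot\partial_x$ commutes with each $\partial_v$. Hence $\partial_v(\zeta\Psi)=d\Gamma_v(\Psi)\,\zeta\Psi$. By (4.6), $\zeta\Psi$ vanishes at $x=0$, so it vanishes everywhere. Thus $\zeta\in\mathfrak i$, and $\xi_{\bar z}^L$ is projectable.

Left-invariant and right-invariant fields commute, so $[\xi^L,\mathcal F_{u_0,o}]=(D\xi)^L$. The $\xi$ for which $\xi^L$ is projectable therefore form a $D$-invariant subalgebra containing every $\xi_{\bar z}$. By minimality, this subalgebra is $\mathfrak g$. It follows that
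$$[\xi_{\bar z},\xi]^L=[\zeta,\xi^L]\in\mathfrak i\quad\text{for all }\xi\in\mathfrak g.$$
So each $\xi_{\bar z}$ is central. The centre is $D$-invariant, hence $\mathfrak g$ is abelian.

We now treat the local and global statements together. In the local case, let $\mathcal R=\Omega$ be a ball in $O$ with centre $y_*=\Pi(w_*)$. Under (L), take $\mathcal R$, $\Omega$ and $\Psi_0$ from Step 5 of the proof of Theorem 3.1, and let $y_*=0$. In both cases $\mathbb R^d\times\mathcal R$ is star-shaped about $p_*=(0,y_*)$, and the preceding argument applies on its dense open subset $\mathbb R^d\times\Omega$.

Every constant field $\partial_\vartheta$, $\vartheta\in\mathbb R^d\times\mathfrak g$, is thus mapped to a field $Q_\vartheta$, which we choose linearly in $\vartheta$. On $\mathbb R^d\times\mathcal R$ we get, by continuity,
$$\partial_\vartheta\Psi=Q_\vartheta(\Psi),\qquad \partial_{\vartheta'}\partial_\vartheta\Psi=dQ_{\vartheta'}(\Psi)\,\partial_\vartheta\Psi .$$
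Along segments from $p_*$, the second identity is a linear differential equation for $\partial_\vartheta\Psi$. So the kernel $K$ of $d\Psi$ is constant. It meets $H_0=\{0\}\times\mathfrak g$ only at $0$.

Let $H\supset H_0$ be a complement of $K$, and let $\ell$ be the projection onto $H$ along $K$. Integrating along segments gives
$$\Psi(p)=\exp(Q_{\ell p-\ell p_*})(\Psi(p_*))=:\psi(\ell p),$$
and $\psi$ is an immersion on $\ell(\mathbb R^d\times\mathcal R)$. Put $Cx=\ell(x,0)$ and let $A$ be any linear extension of $D$ to $H$. Then $\Theta=\psi\circ L$.

It remains to check compatibility. Let $c^\circ$ be defined as $c$, with $b^\circ$ in place of $b$. By Lemma 4.3, the quantities
$$d\psi(L)(AL+c^\circ),\qquad d\psi(L)C\sigma,\qquad \psi(L+C\eta)$$
are functions of $(L,u,k)$. Without changing $L$, we may vary $\bar z$, and we may replace $(x,y)\in\mathbb R^d\times\Omega$ by $(x+v,y-Cv)$ for small $v\in C^{-1}H_0$. Since $\psi$ is an immersion, $c^\circ$, $C\sigma$ and $C\eta$ are locally constant in $(v,\bar z)$. They are then constant, because $C^{-1}H_0\times E$ is connected.

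Finally, $c-c^\circ=\frac12\sum_i\partial_x(C\sigma_i)\sigma_i$ has the same invariance. Indeed, $\partial_x(C\sigma_i)$ is invariant and vanishes on $C^{-1}H_0$, while $C\sigma_i$ determines $\sigma_i$ modulo $C^{-1}H_0$. $\square$

Suppose now that $X$ and $B$ are scalar and that $\sigma_0$ grows at most linearly. The change of variable $x\mapsto\int_0^xds/\sigma_0(s)$ is a diffeomorphism of $\mathbb R$ that makes $\sigma_0$ constant. The next theorem therefore covers all such equations.

**Theorem 4.5 The reducible scalar equations.** *Let $d=1$, let the delay be pointwise and let $\sigma_0$ be constant. Suppose that $b$, $\sigma$ or some $\eta(\cdot,k)$ with $k\in\operatorname{supp}\nu$ depends on $\bar z$. Then (1.1) has a nonconstant reduction, of any dimension, if and only if $\sigma=\sigma(u)$, $\eta=\eta(u,k)$ on $\operatorname{supp}\nu$, and $b$ is of type (I) or (II) in (1.5).*

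*Proof.* Take the data constructed in Theorem 4.4 (ii), and view $C$ as a vector of $H$. Since $a(o)=0$, compatibility gives

$$
\big(b(z,\bar z)-b(z,o)\big)C=e^{\delta A}a(\bar z).\tag{4.8}
$$

If $C=0$, then $a=0$, the group is trivial and $\Theta$ is constant. So $C\ne0$, and $\sigma$ and $\eta$ do not depend on $\bar z$. Then $b$ does, and (4.8) shows that $C\in H_0$. The functions (4.7) therefore depend only on $u$ and $k$.

Equation (4.8) also gives $b=b_0(z)+b_1(\bar z)$ and $a=b_1e^{-\delta A}C$. The condition $\partial_xc=0$ becomes
$$\partial_xb_0(z)\,C+\partial_xb_1(z)\,e^{-\delta A}C=AC .$$
If $C$ and $e^{-\delta A}C$ are linearly independent, both derivatives are constant and $b$ is of type (I). Otherwise $AC=\mu C$ for some real $\mu$, and $b$ is of type (II) with $\phi=e^{-\mu\delta}b_1$.

Conversely, for type (II), $L=x+\int_{-\delta}^0e^{-\mu s}\phi(w(s))ds$ solves
$$dL=(\mu L+c(u))dt+\sigma(u)dB+\int_{\mathbb R}\eta(u,k)N(dt,dk).$$
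For type (I), choose a complex root $\mu$ of the characteristic equation $\mu=\alpha+\beta e^{-\mu\delta}$. Then $b$ has the form (II) with $\phi=e^{-\mu\delta}(\beta x+c_1(u))$, and the same formula gives a reduction with values in $\mathbb C=\mathbb R^2$. $\square$

Our last case is that of a delayed control with state-dependent noise. Suppose that

$$
b^\circ=b_{\bar u}(x),\qquad\sigma=\sigma(x),\qquad\eta=\eta(x,k),\tag{4.9}
$$

where $b_u$ is Lipschitz in $x$, locally uniformly in $u$. Put $\Delta_k(x)=x+\eta(x,k)$. Let $\mathfrak b$ be the ideal generated by the differences $b_u-b_{u_0}$ in the Lie algebra generated by the fields $b_u$. A *predictor* is a reduction such that each map $\Theta(\cdot,w)$, which is smooth by (4.3), is an immersion.

**Theorem 4.6 Exact predictors.** *System (4.9) has a predictor if and only if*

$$
[\beta,\sigma_i]=0\quad\text{and}\quad d\Delta_k\,\beta=\beta\circ\Delta_k\tag{4.10}
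$$

*for all $\beta\in\mathfrak b$, all $i$ and all $k\in\operatorname{supp}\nu$. In this case $\dim\mathfrak b\le d$, and the flow $\Xi_w$ of $\dot x=b_{u(s)}(x)$ over the window is a predictor.*

*Proof.* Suppose that a predictor exists. Subtracting two instances of (4.6) with the same $\bar u$ shows that $a$ depends only on the control. Each $\mathcal F_{u,\bar z}$ is then the sum of $b_{\bar u}$ and a field on $G$. Bracketing (4.6) repeatedly with these fields, we find for every $\beta\in\mathfrak b$ a field $\zeta$ on $O$ such that $\beta+\zeta\in\mathfrak i$.

It follows that $[\beta,\sigma_i]=[\beta+\zeta,\sigma_i]\in\mathfrak i$. This bracket is zero because $\Psi(\cdot,g)$ is an immersion. Next, differentiating (4.5) along $\beta+\zeta$ shows that $(d\Delta_k\beta(x),\zeta(g))$ lies in the kernel of $d\Psi$ at $(\Delta_k(x),g)$. So does $(\beta(\Delta_k(x)),\zeta(g))$. Their difference is tangent to $\mathbb R^d$, hence zero. This proves (4.10).

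Conversely, assume (4.10). Each $\beta\in\mathfrak b$ is invariant under the local flows of the $\sigma_i$, which connect any two points by (A.2). So $\beta$ is determined by $\beta(0)$, and $\dim\mathfrak b\le d$. Since $\mathfrak b$ is finite dimensional and stable under bracket with $b_{u_0}$, it is invariant under the flow of $b_{u_0}$.

Put $\Xi_0=\exp(\delta b_{u_0})$. By variation of constants, $\Xi_0^{-1}\circ\Xi_w$ is the flow of a time-dependent element of $\mathfrak b$. It therefore preserves each $\sigma_i$ and commutes with each $\Delta_k$. Moreover,
$$\partial_t\Xi_{Z_t}=b_{u(t)}\circ\Xi_{Z_t}-d\Xi_{Z_t}\,b_{u(t-\delta)}.$$
By the chain rule, $W(t)=\Xi_{Z_t}(X(t))$ satisfies between jumps
$$dW=b_{u(t)}(W)dt+\sum_i(\Xi_{0*}\sigma_i)(W)\circ dB_i .$$
Its jumps are given by the maps $\Xi_0\circ\Delta_k\circ\Xi_0^{-1}$. This equation is closed. $\square$

Without noise, $\Xi_w$ is a predictor whatever the dimension of $\mathfrak b$, as in [15]. With noise, nonabelian examples remain. On $\mathbb R^3$, take $b_u=u_1(\partial_1+x_2\partial_3)+u_2\partial_2$ with $U=\mathbb R^2$, so that $\mathfrak b$ is the Heisenberg algebra. Condition (4.10) holds for the noise fields $\partial_1$, $\partial_2+x_1\partial_3$, $\partial_3$. It fails for $\partial_1,\partial_2,\partial_3$.

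## 5 Applications

In this section we consider two financial models. The first has no reduction. The second has one that cannot be expressed through moving averages. In both, $\sigma>0$ and $\nu$ has compact support in $(-1,\infty)$.

### Example 1: A delayed price without a finite-dimensional state

We take the price model of [7], with constant coefficients, proportional jumps and no distributed term:
$$dS_1(t)=\big(\mu S_1(t)+\beta S_1(t-\delta)\big)dt+\sigma S_1(t)dB(t)+S_1(t^-)\int_{\mathbb R}k\,N(dt,dk).$$
We assume that $\beta>0$, so that a positive initial path gives a positive price.

**Proposition 5.1** *Every reduction of the equation of $X=\log S_1$ is constant.*

*Proof.* The volatility of $X$ is constant, and its drift is $\mu-\sigma^2/2+\beta e^{\bar x-x}$. This drift is not the sum of a function of $x$ and a function of $\bar x$. We conclude by Theorem 4.5. $\square$

The same theorem applies to a log-price whose volatility is a nonconstant smooth function of $X(t-\delta)$, as in [1]. By contrast, the wealth equation of [7], without its distributed term, is of type (I) when the invested amount is taken as the control.

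### Example 2: Consumption and portfolio with term deposits

Let the short rate $r$ be an Ornstein-Uhlenbeck process driven by an independent Brownian motion, and put $Y(t)=\int_{t-\delta}^tr(s)ds$. An agent consumes at rate $c$, holds an amount $\pi$ in a risky asset, and borrows or lends at the short rate. The agent also makes term deposits at rate $v$. Each deposit is returned after a time $\delta$ with floating interest and a premium $\kappa\ge0$. The liquid wealth follows
$$
\begin{aligned}
dX(t)={}&\big[r(t)X(t)+\mu\pi(t)-c(t)-v(t)+(1+\kappa)e^{Y(t)}v(t-\delta)\big]dt\\
&+\sigma\pi(t)dB(t)+\pi(t^-)\int_{\mathbb R}k\,N(dt,dk).
\end{aligned}
$$
The pair $(r,X)$ solves a system of the form (1.1). Define
$$I(t)=\int_{t-\delta}^tv(s)\exp\Big(\int_s^tr(\tau)d\tau\Big)ds,\qquad W=X+(1+\kappa)I .$$
The matrix $\begin{pmatrix}e^Y&I\\0&1\end{pmatrix}$ is the moving product of $a=\begin{pmatrix}r&v\\0&0\end{pmatrix}$ in the affine group, with $D=0$.

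The fields $F_z=r\partial_Y+(v+rI)\partial_I$ of the statistic $(Y,I)$ do not commute at any point. Since $Y$ is itself an integral, Proposition 3.3 shows that $I$ is not a function of finitely many moving averages.

**Problem 5.2** *Given $W(0)>0$ and $\bar q>0$, maximize*
$$\mathbb E\Big[\int_0^T\log c(t)\,dt+\log W(T)\Big]$$
*over the controls $\pi=pW$, $v=qW$, $c=\gamma W$, where $p\in[0,1]$, $q\in[0,\bar q]$ and $\gamma$ is positive and bounded.*

**Proposition 5.3** *Let $p^*$ maximize $\varrho(p)=\mu p-\frac12\sigma^2p^2+\int_{\mathbb R}\log(1+pk)\nu(dk)$ on $[0,1]$. Then optimal controls for Problem 5.2 are*
$$\pi^*(t)=p^*W(t),\qquad v^*(t)=\bar q\,W(t),\qquad c^*(t)=\frac{W(t)}{1+T-t}.$$

*Proof.* We have $\dot I=v(t)+rI-e^{Y}v(t-\delta)$. The delayed terms cancel, and
$$dW=(rW+\mu\pi+\kappa v-c)dt+\sigma\pi\,dB+\pi(t^-)\int_{\mathbb R}k\,N(dt,dk).$$
So $(r,W)$ is a reduction, and we are left with a problem of Merton's type [18]. By Itô's formula for $\log W$ and Fubini's theorem, the payoff equals
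$$(1+T)\log W(0)+\mathbb E\int_0^T\Big[\log\gamma+(1+T-t)\big(r+\varrho(p)+\kappa q-\gamma\big)\Big]dt .$$
The stated controls maximize the integrand pointwise. $\square$
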